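# Anonymous Consistent Rules with Droop-EJR+ Refine Proportional Approval Voting When 4 ≤ k ≤ m − 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the election of $k$ out of $m$ candidates from approval ballots. Aziz et al. proved that Proportional Approval Voting (PAV) is the only weighted PAV rule that satisfies extended justified representation (EJR). We extend this uniqueness result to arbitrary anonymous rules that are consistent in the sense of Young. Throughout, ballots are non-empty proper subsets of the candidates.

Our main theorem uses Droop-EJR+, a known strengthening of EJR that PAV satisfies. For every fixed $4\le k\le m-2$, an anonymous consistent rule satisfies Droop-EJR+ if and only if all its winners are PAV winners. No neutrality, continuity or efficiency axiom is assumed. The statement fails for the Hare quota and for Droop proportional justified representation.

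For the original EJR axiom we prove an approximate version. If $m\ge 2k$ and the rule is also continuous and Pareto optimal, its winners are nearly optimal for PAV whenever the ballots are short and avoid a small exceptional set of candidates.

## 1 Introduction

A committee elected by approval ballots is often expected to represent the voters proportionally. Aziz et al. (2017) formalized this expectation as *extended justified representation (EJR)*. Their central result has two halves: *Proportional Approval Voting (PAV)* satisfies EJR, and no other weighted PAV rule does. They asked whether EJR, together with other natural axioms, singles out PAV among all rules.

The existence half has since been strengthened all the way to the core (Becker et al., 2026). This paper concerns the uniqueness half. Many rules satisfy EJR, so a second axiom is needed. A natural choice is *consistency*: if two electorates have winners in common, exactly these committees win when the electorates are merged.

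Consistency underlies the characterizations of PAV by Lackner and Skowron (2021) and by Dong and Lederer (2024). Besides anonymity and a proportionality axiom, both assume neutrality and continuity. The first also requires a ranking of all committees, and the second requires independence of losers.

We show that none of these extra assumptions is needed once proportionality is taken in the strong form that PAV is known to satisfy, namely EJR+ with the Droop quota. All our rules are anonymous, and ballots are non-empty proper subsets of the candidates.

- If $4\le k\le m-2$, every consistent rule that satisfies Droop-EJR+ selects only PAV winners (Theorem 1). The theorem concerns a single pair $(m,k)$, and it covers rules that break ties.
- For the original EJR axiom and $m\ge2k$, every consistent, continuous and Pareto optimal rule approximates PAV on short ballots that avoid a few candidates (Theorem 2). The proof contains the uniqueness theorem of Aziz et al. as a special case.

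Theorem 1 uses a stronger proportionality axiom than Aziz et al. do. Section 6 shows that some strengthening is unavoidable.

## 2 Preliminaries

Fix a set $C$ of $m$ candidates and a committee size $k<m$. A *committee* is a $k$-subset of $C$. We write $W+c$ and $W-c$ for adding and removing a candidate. A *ballot* is a non-empty proper subset of $C$; the two excluded subsets are indifferent between all committees.

A *profile* is a non-zero vector $x$ of non-negative integers, where $x_A$ counts the voters with ballot $A$. Let $n=\sum_Ax_A$ and $q=n/(k+1)$. We write $e_A$ for a single voter with ballot $A$, abbreviate $e_{\{c\}}$ to $e_c$, and put $\mathbf 1_T=\sum_{c\in T}e_c$.

### 2.1 Rules

A *rule* $f$ maps each profile to a non-empty set of committees. Anonymity is thus part of the model. A *ballot-weighted score* is a function
$$S(x,W)=\sum_A x_A\sum_{j=1}^{|A\cap W|}w_A(j)$$
whose singleton weights $w_c:=w_{\{c\}}(1)$ are positive. A rule *refines* $S$ if all its winners maximize $S$. Weighted PAV rules use weights that do not depend on $A$, and PAV uses $w_A(j)=1/j$.

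### 2.2 Axioms

A rule $f$ is

- *consistent* if $f(x+y)=f(x)\cap f(y)$ whenever this intersection is non-empty;
- *continuous* if for all $x,y$ we have $f(Mx+y)\subseteq f(x)$ for some integer $M\ge1$;
- *Pareto optimal* if no committee gives every voter at least as many approved candidates as a winner does, and some voter more.

A committee $W$ provides *EJR* if, for each $\ell\le k$, every group of at least $\ell n/k$ voters with $\ell$ commonly approved candidates has a member who approves at least $\ell$ candidates in $W$. *Proportional justified representation (PJR)* asks only that the group's ballots together contain $\ell$ candidates of $W$ (Sánchez-Fernández et al., 2017). The Droop versions of these axioms replace "at least $\ell n/k$" by "more than $\ell q$".

**Definition 1** (Brill and Peters, 2023; Casey and Elkind, 2025). A committee $W$ provides *Droop-EJR+* if for all $c\notin W$ and $1\le\ell\le k$,
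$$\sum_{A:\ c\in A,\ |A\cap W|<\ell}x_A\ \le\ \ell q. \tag{1}$$
It provides *EJR+* if each of these sums is less than $\ell n/k$.

A rule satisfies one of these axioms if all its winners provide it. Droop-EJR+ implies the others.

PAV satisfies Droop-EJR+ by the swap argument of Aziz et al., which we recall. For $w\in U\subseteq C$, let $\Delta_w(U)=\sum_{A\ni w}x_A/|A\cap U|$ be the marginal contribution of $w$ to the PAV score of $U$. These contributions sum to at most $n$. If $W$ is a PAV winner and $U=W+c$, then $c$ has the smallest contribution, so $\Delta_c(U)\le q$. Each voter counted in (1) adds at least $1/\ell$ to $\Delta_c(U)$.

## 3 Consistent Rules

Let $f$ be consistent. Then $f(Mx)=f(x)$, so $f$ extends to rational profiles. Let $X$ be the orthant of real profiles. The *cell* $K_W\subseteq X$ is the closure of the set of rational profiles at which $W$ wins. The first lemma follows Young (1975).

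**Lemma 1.** *The cells are closed convex cones that cover $X$. Moreover:*

*(i) If each $\mathbf 1_W$ lies in no cell other than $K_W$, then the cells have non-empty, pairwise disjoint interiors.*

*(ii) If $f$ is continuous, then $W$ wins at every non-zero rational point of $K_W$.*

*Proof.* Convexity follows from consistency, and covering from the density of rational profiles. A non-zero rational point in the relative interior of $K_W$ lies in a simplex whose vertices are rational profiles at which $W$ wins. Its barycentric coordinates are rational, so $W$ wins there.

(i) The cell $K_W$ contains a neighborhood of $\mathbf 1_W$ in $X$. Suppose that a rational $y$ is interior to both $K_W$ and $K_V$. For small rational $\varepsilon>0$, the committee $W$ wins at $y-\varepsilon\mathbf 1_W$ and at $\varepsilon\mathbf 1_W$. Hence $V\in f(y)\subseteq f(\mathbf 1_W)$, so $V=W$.

(ii) Let $x\in K_W$ be a profile, and take a profile $y$ in the relative interior of $K_W$. Every $Mx+y$ is in the relative interior, so $W$ wins there. Continuity gives $W\in f(x)$. ∎

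When the hypothesis of (i) holds, we call $f$ *separated*. For a $(k-1)$-set $R$ and distinct $a,b\notin R$, we then fix a non-zero linear functional $h^R_{ab}=-h^R_{ba}$ with
$$h^R_{ab}\ge0\ \text{ on }K_{R+a},\qquad h^R_{ab}\le0\ \text{ on }K_{R+b}.$$
We omit $R$ when it is clear, and write $h(A)$ for $h(e_A)$ and $h(c)$ for $h(e_c)$. The next lemma shows that it suffices to identify these functionals.

**Lemma 2.** *Let $f$ be consistent and separated, and let $S$ be a ballot-weighted score. If $h^R_{ab}(x)=S(x,R+a)-S(x,R+b)$ for all $R,a,b,x$, then $f$ refines $S$.*

*Proof.* We show by induction on $d=|W\setminus W'|$ that $x\in K_W$ implies $S(x,W)\ge S(x,W')$. The case $d=1$ is the hypothesis. Let $d\ge2$, and suppose that $x\in K_W$ and $S(x,W')>S(x,W)$.

Put $\hat e_c=e_c/w_c$ and $z=\sum_{c\in W}\hat e_c+\sum_{c\in W'}\hat e_c$. At $z+\delta\sum_{c\in W}\hat e_c$ with $\delta>0$, every committee other than $W$ has an improving swap. Thus $z\in K_W$.

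Let $I$ be the set of committees $V$ with $W\cap W'\subseteq V\subseteq W\cup W'$. The function $S(z,\cdot)$ is constant on $I$, and every committee outside $I$ has a swap that raises it by at least $1$. Every member of $I'=I\setminus\{W,W'\}$ is at distance less than $d$ from both $W$ and $W'$.

Pick distinct $a,a'\in W\setminus W'$ and set
$$y_t=x+Mz+t(\hat e_a-\hat e_{a'}),\qquad \mu(t)=\max_{V\in I'}S(y_t,V).$$
The scores of $W$ and $W'$ do not depend on $t$, and score differences within $I$ do not depend on $M$. Some member of $I'$ contains $a$ but not $a'$, and vice versa. So we can choose $L>0$ with $\mu(\pm L)>S(y_0,W')$. Then choose $M\ge L$ so large that, for $|t|\le L$, every committee outside $I$ has an improving swap at $y_t$.

Since $y_0\in K_W$, induction gives $\mu(0)\le S(y_0,W)$. Hence there are $t_-<0<t_+$ in $[-L,L]$ with
$$S(y_0,W)<\mu(t_\pm)<S(y_0,W').$$
At $y_{t_\pm}$, a member of $I'$ beats $W$, and $W'$ beats all of $I'$. By induction, these two points lie in no cell other than $K_{W'}$. So $y_{t_\pm}+v\in K_{W'}$ for all small $v\in X$, and by convexity $y_0+v\in K_{W'}$. Letting $v$ range over small interior points of $K_W$ gives an open subset of $K_W\cap K_{W'}$, a contradiction. ∎

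## 4 Characterizing PAV by Droop-EJR+

We can now state the main result.

**Theorem 1.** *Let $4\le k\le m-2$. An anonymous consistent rule satisfies Droop-EJR+ if and only if, at every profile, all its winners are PAV winners.*

The "if" direction was shown in Section 2. The converse follows from Lemma 2 and Lemma 8 below. In Lemmas 3–8, we assume that $4\le k\le m-2$ and that $f$ is consistent and satisfies Droop-EJR+.

The inequalities (1) are closed and homogeneous, so they hold throughout $K_W$. In particular, $x\in K_W$ and $x_{\{c\}}>q$ imply $c\in W$. Hence $f$ is separated. Unless stated otherwise, $h=h^R_{ab}$ and $U=R+a+b$.

### 4.1 Two Committees

**Lemma 3.** *We have $h(\mathbf 1_U)=0$ and $h(b)\le h(A)\le h(a)$ for all ballots $A$. Moreover, $h(a)>0>h(b)$.*

*Proof.* At $\mathbf 1_W+(1-\delta)e_A$ we have $q<1$, so this profile is in $K_W$. Letting $\delta\to0$ gives
$$h(\mathbf 1_{R+a})+h(A)\ \ge\ 0\ \ge\ h(\mathbf 1_{R+b})+h(A).$$
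Taking $A=\{b\}$ on the left and $A=\{a\}$ on the right yields $h(\mathbf 1_U)=0$, and the bounds on $h(A)$ follow. If $h(a)=h(b)$, then $h$ is constant on ballots and hence zero, which is false. So $h(a)$ and $h(b)$ are the distinct maximum and minimum of numbers that sum to zero. ∎

Call a ballot $A$ *maximal* for $h^R_{ab}$ if $h^R_{ab}(A)=h^R_{ab}(a)$.

**Lemma 4.** *Let $a,b,c\notin R$ be distinct. Then $\{a,b\}$ is maximal for at least one of $h_{ac}$ and $h_{bc}$. Further, one of $\{a\}$, $\{b\}$, $\{a,b\}$ is maximal for both.*

*Proof.* By (1), the profile $\mathbf 1_R+\frac12e_{\{a,b\}}+\frac12e_b+(1-\delta)e_c$ lies in $K_{R+a}\cup K_{R+b}$. So does its limit as $\delta\to0$. Suppose that the limit lies in $K_{R+t}$, where $t\in\{a,b\}$. By Lemma 3,
$$\tfrac12h_{tc}(\{a,b\})+\tfrac12h_{tc}(b)\ge h_{tc}(t),$$
so $\{a,b\}$ and $\{b\}$ are maximal for $h_{tc}$. This proves the first claim.

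It also shows that either $\{b\}$ is maximal for both functionals, or $\{a,b\}$ is maximal for $h_{bc}$. Symmetrically, either $\{a\}$ is maximal for both, or $\{a,b\}$ is maximal for $h_{ac}$. The second claim follows. ∎

The *degree* of a candidate is the total mass of the ballots containing it. A *$j$-design on $B$* is a real profile supported on $j$-subsets of $B$ in which every member of $B$ has degree $j$. Its total mass is $|B|$. The *uniform* design gives all $j$-subsets the same mass.

**Lemma 5.** *(i) If $B\subseteq U$, $1\le j<|B|$ and $x$ is a $j$-design on $B$, then $x+\mathbf 1_{U\setminus B}\in K_{U-d}$ for all $d\in U$.*

*(ii) If $T\subseteq U$ and $1\le|T|\le k-1$, then $h(T)=h(\mathbf 1_T)/|T|$.*

*(iii) Let $T=A\cap U\ne U$. If $b\in T$, then $h(A)\ge h(T)$. If $a\in T$, then $h(A)\le h(T)$.*

*Proof.* (i) Cells are closed, so we may assume that every $j$-subset of $B$ has positive mass. Put $\ell_c=j$ for $c\in B$ and $\ell_c=1$ for $c\in U\setminus B$. The indicator vectors of the $j$-subsets span $\mathbb R^B$. We can therefore change the masses by $O(\delta)$ so that each $c\neq d$ in $U$ has degree $(1+\delta)\ell_c$, while $d$ has degree $(1-k\delta)\ell_d$. We call this *tilting against $d$*.

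The total mass is $\sum_c\deg(c)/\ell_c=k+1$, so $q=1$. A committee that omits some $c\in U-d$ gives each supporter of $c$ fewer than $\ell_c$ approved candidates, and thus violates (1). The tilted profile is therefore in $K_{U-d}$. Let $\delta\to0$.

(ii) Let $j=|T|$. By (i), $h$ vanishes on all $j$-designs on $U$. Perturbing the uniform design shows that it vanishes on every vector supported on $j$-subsets of $U$ whose degrees are all zero. So there is $\theta\in\mathbb R^U$ with $h(T')=\frac1j\sum_{c\in T'}\theta_c$ for all $j$-subsets $T'$ of $U$. Part (i) with $B=U$ gives $\sum_c\theta_c=0$. With $B=U-c$ it then gives $\theta_c=h(c)$.

(iii) Let $j=|T|$ and $d\in T$. Take the uniform $j$-design on $U$, move a small mass $\varepsilon$ from $T$ to $A$, and tilt against $d$. Suppose that the result lies in $K_V$ with $V\ne U-d$.

By (1), each $c\in (U-d)\setminus V$ has a supporter with at least $j$ approved candidates in $V$. This supporter must cast $A$, so $c\in T$. There is at least one such $c$, so $|A\cap V|\ge j$. But $U\setminus V\subseteq T$, and therefore
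$$|A\cap V|\le j-|U\setminus V|+|V\setminus U|=j-1.$$
This contradiction shows that the profile is in $K_{U-d}$. Let $\delta\to0$, and take $d=b$ or $d=a$. ∎

Part (iii) controls approvals outside $U$ in one direction only. For pairs we obtain both directions.

**Lemma 6.** *If $T\subseteq U$, $|T|=2$ and $z\notin U$, then $h(T+z)=h(T)$.*

*Proof.* Let $u$ be the uniform $2$-design on $U$. We first show that $u\notin K_{Q+z}$ whenever $Q=U-c-d$ for distinct $c,d\in U$.

By Lemma 4, after possibly exchanging $c$ and $d$, the ballot $\{c,d\}$ is maximal for $g=h^Q_{cz}$. Let $p$ be the sum of $2e_{\{c,d\}}$ and the uniform $2$-design on $Q$. By Lemmas 3 and 5(ii),
$$g(p)=2g(c)+g(\mathbf 1_Q)=g(c)-g(z)>0.$$
Since $p$ is a $2$-design on $U$, we can write $u=\lambda p+(1-\lambda)u'$ with $0<\lambda<1$ and $u'$ a $2$-design on $U$. Lemma 5(i) gives $u'\in K_{Q+c}$. Hence $g(u)>0$, and $u\notin K_{Q+z}$.

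Now fix $d\in\{a,b\}$, and tilt $u+\varepsilon(e_{T+z}-e_T)$ against $d$. Suppose that the result lies in $K_V$ with $V\ne U-d$. Each $c\in(U-d)\setminus V$ has a supporter with two approved candidates in $V$. This forces $c\in T$ and $T-c+z\subseteq V$. So there is exactly one such $c$, and $V=U-c-d+z$. For small $\varepsilon$ and $\delta$ this is impossible, as $K_V$ is closed and does not contain $u$.

Thus $h$ vanishes at $u+\varepsilon(e_{T+z}-e_T)$ as well as at $u$. ∎

### 4.2 Three Committees

So far, the comparison of $a$ with $b$ might depend on the support of the candidates in $R$. A third candidate rules this out.

**Lemma 7.** *The functionals can be rescaled by positive factors so that $h^R_{ab}(a)=1$, $h^R_{ab}(b)=-1$ and $h^R_{ab}(c)=0$ for all other candidates $c$. With this scaling, for all distinct $a,b,c\notin R$,*
$$h^R_{ab}+h^R_{bc}+h^R_{ca}=0. \tag{2}$$

*Proof.* Fix distinct $a,b,c\notin R$. As $m\ge k+2$, every pair outside $R$ belongs to such a triple. Write $K_t$ for $K_{R+t}$.

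*Step 1: the three functionals are linearly dependent.* Let $\Omega$ consist of the real profiles with all coordinates positive, $x_{\{a,b,c\}}>q$, and $x_{\{r\}}>q$ for all $r\in R$. This set is open and convex. By (1), it is covered by $K_a$, $K_b$ and $K_c$.

For every ballot $A$, the point $p_A=\mathbf 1_R+e_{\{a,b,c\}}+e_A$ lies in the closure of $\Omega$. Lemmas 3 and 5 give
$$h_{ac}(p_A)=h_{ac}(A)-\tfrac12\bigl(h_{ac}(a)+h_{ac}(c)\bigr).$$
This is positive if $A$ is maximal for $h_{ac}$. The same holds for every ordered pair from $\{a,b,c\}$.

Consider the convex sets $\Omega\cap\{h_{ac}>0\}$ and $\Omega\cap\{h_{bc}>0\}$, both of which avoid $K_c$. They intersect, by Lemma 4. The first meets $K_a$, because $h_{ab}$ and $h_{ac}$ are positive near $p_{\{a\}}$. Likewise, the second meets $K_b$. Their union is connected and is covered by the closed sets $K_a$ and $K_b$. Hence $K_a\cap K_b\cap\Omega\neq\emptyset$, and similarly for the other two pairs.

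We use the theorem of Klee (1951) and Berge (1959): three compact convex sets that intersect pairwise and have a convex union have a common point. Choose a point of $\Omega$ in each pairwise intersection, and intersect the three cells with the convex hull of these points. We obtain a point $x\in\Omega\cap K_a\cap K_b\cap K_c$.

All three functionals vanish at $x$. If they were independent, some point of $\Omega$ near $x$ would have $h_{ab},h_{bc},h_{ca}>0$. That point would lie in none of the three cells.

*Step 2: the dependence determines the singleton values.* Let $F+G+H=0$, where $F,G,H$ are real multiples of $h_{ab},h_{bc},h_{ca}$, not all zero. Write $F_t$ for $F(e_t)$, and similarly for $G$ and $H$. For $r\in R$ we have $F_r+G_r+H_r=0$.

Since $k\ge4$, Lemmas 5(ii) and 6 evaluate all three functionals on $\{r,a,b\}$:
$$\frac{F_r+F_a+F_b}3+\frac{G_r+G_b}2+\frac{H_r+H_a}2=0.$$
With $\sigma=F_a+F_b$, this becomes
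$$F_r=2\sigma+3(G_b+H_a). \tag{3}$$
So $F_r$ does not depend on $r\in R$. By cyclic symmetry, neither do $G_r$ and $H_r$.

For distinct $r,r'\in R$, the ballot $\{r,r',a\}$ gives
$$\frac{2F_r+F_a}3+G_r+\frac{2H_r+H_a}3=0.$$
This equation and its analogue for $\{r,r',b\}$ simplify to
$$F_a+H_a=-G_r,\qquad F_b+G_b=-H_r. \tag{4}$$
Adding them yields $G_b+H_a=F_r-\sigma$, so (3) gives $\sigma=2F_r$. Lemma 3 gives $\sigma+(k-1)F_r=0$. Hence $F_r=0$ and $F_a=-F_b$, and cyclically for $G$ and $H$.

By (4), $F_a=G_b=H_c$. Since $h_{ab}(a)$, $h_{bc}(b)$ and $h_{ca}(c)$ are positive, all three multipliers are non-zero. They become equal once these three values are scaled to $1$. This proves (2) and the stated values on $R+a+b$. Evaluating (2) at $e_c$ gives $h_{ab}(c)=0$. ∎

### 4.3 Arbitrary Ballots

**Lemma 8.** *With the scaling of Lemma 7, $h^R_{ab}(x)$ is the PAV score of $R+a$ minus that of $R+b$.*

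*Proof.* First let $a\in A$ and $b\notin A$. Put $T=A\cap U$ and $j=|T|$. We prove $h(A)=1/j$ by induction on $j$, for all $R,a,b,A$ at once. For each $j$ we treat the case $A=T$ first.

Consider the profiles
$$p=j\,e_T+\mathbf 1_{U\setminus T},\qquad x=p+\varepsilon(e_A-e_T)-\delta e_b.$$
At $x$ we have $q<1$. By (1), if $x\in K_V$, then
$$V\ \text{ consists of }(U\setminus T)-b\ \text{ and }j\text{ members of }A. \tag{5}$$

*Case $A=T$.* For $j<k$, use Lemma 5(ii). Let $j=k$, so that $T=R+a$. By (5), $p\in K_{R+a}$, which gives $h(T)\ge1/k$.

For the reverse inequality, consider $y=k\,e_T+(1+\delta)e_b+\delta^2\mathbf 1_R$ with $\delta$ small. If $y\in K_V$, then (1) forces $b\in V$ and $|V\cap T|\ge k-1$. So $V=U-a$, or $V=U-r$ for some $r\in R$.

To exclude the latter, put $Q=U-r-a$ and pick $z\notin U$. By (2) and induction,
$$h^Q_{ra}(T)=h^Q_{rz}(T)-h^Q_{az}(T)=\tfrac1{k-1}-\tfrac1{k-1}=0.$$
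Thus $h^Q_{ra}(y)=\delta^2>0$, so $y\notin K_{U-r}$. Hence $y\in K_{R+b}$, and letting $\delta\to0$ gives $h(T)\le1/k$.

*Case $A\neq T$.* Lemma 5(iii) gives $h(A)\le h(T)=1/j$. Let $V\ne R+a$ be as in (5). Pick $z\in V\setminus U$ and $c\in T\setminus V$, and put $g=h^{V-z}_{cz}$. Either $T\subseteq V+c$, or $|T\cap(V+c)|<j$. So $g(T)>0$, by the previous case or by induction.

By Lemma 7, $g(p)=j\,g(T)>0$, and therefore $p\notin K_V$. It follows that $x\in K_{R+a}$ for small $\varepsilon$ and $\delta$. Since $h(p)=0$, letting $\delta\to0$ gives $h(A)\ge h(T)$. This completes the induction.

It remains to show that $h(A)=0$ when $A$ contains both or neither of $a$ and $b$. Suppose that $A$ contains some but not all candidates of $C\setminus R$. Choose $c\notin R$ on the opposite side of $A$ from $a$ and $b$. Then (2) and the values just found give $h(A)=0$.

If $A\subseteq R$, use Lemma 5(ii). Finally, let $A\supseteq C\setminus R$. Then $T=A\cap U\neq U$, because $A\ne C$. Lemma 5(iii) gives $h(A)=h(T)$. As $T$ contains some but not all of $C\setminus R$, this value is zero. ∎

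Theorem 1 now follows from Lemma 2. We record three consequences.

**Corollary 1.** *Let $f$ be anonymous and consistent, and let it satisfy Droop-EJR+.*

*(i) If $4\le k\le m-2$ and $f$ is continuous, then $f$ returns exactly the PAV winners.*

*(ii) If $f$ has these properties for all $m$ and $k$, then finding a winner of $f$ is NP-hard.*

*(iii) If $k=10$ and $m=12$, then $f$ does not always select core-stable committees.*

*Proof.* (i) A PAV winner $W$ at $x$ is the unique PAV winner at each $Mx+\mathbf 1_W$. So it wins there under $f$, and continuity gives $W\in f(x)$.

(ii) Finding a PAV winner is NP-hard (Aziz et al., 2015), and instances with $k\le3$ or $k\ge m-1$ can be solved by enumeration.

(iii) In the example of Aziz et al. (2017, Section 5.2), which has these parameters, the unique PAV winner is not core stable. ∎

## 5 Extended Justified Representation with the Hare Quota

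For the original EJR axiom, no exact characterization of this kind holds at a fixed $k$ (Example 1 below). With two further axioms, however, the rule must be close to PAV.

**Theorem 2.** *Let $s\ge1$ and $t\ge3$ be integers with $st\le k$, and let $m\ge2k$. Let $f$ be anonymous, consistent, continuous and Pareto optimal, and let it satisfy EJR. Then there is a set $Z$ of at most $st$ candidates with the following property. If all ballots have size at most $s$ and avoid $Z$, every winner of $f$ has at least $(1-1/t)^2$ times the maximum PAV score.*

The theorem follows directly from the next two lemmas.

**Lemma 9.** *Let $3\le k\le m-2$. Every consistent, continuous and Pareto optimal rule refines a ballot-weighted score.*

*Proof.* By Pareto optimality and Lemma 1(ii), $f$ is separated.

*Signs.* Every winner at $\mathbf 1_R$ contains $R$. By continuity and Pareto optimality, for some $L$ the profile $p=L\mathbf 1_R+e_{\{a,b\}}$ lies in no cells other than $K_{R+a}$ and $K_{R+b}$.

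Let $A$ contain both or neither of $a$ and $b$, and let $\varepsilon\ge0$ be small and rational. Adding a little $e_a$ to $p+\varepsilon e_A$ makes $R+a$ the winner, and adding a little $e_b$ makes $R+b$ the winner. So $h^R_{ab}(p+\varepsilon e_A)=0$. Hence $h^R_{ab}(p)=h^R_{ab}(A)=0$.

If $a\in A$ and $b\notin A$, then for small $\varepsilon>0$ the point $p+\varepsilon e_A$ lies in $K_{R+a}$ only. It stays there when we add a small interior point of $K_{R+b}$. So $h^R_{ab}(A)>0$.

*Triangles.* Let $Q$ avoid the distinct candidates $a,b,c$, with $|Q|\in\{k-1,k-2\}$. Three committees lie between $Q$ and $Q+a+b+c$. Let $h_{ab},h_{bc},h_{ca}$ be the functionals comparing them. Choose a positive combination $y$ of $e_a,e_b,e_c$ with $h_{ab}(y)=h_{bc}(y)=0$, and now put $p=L\mathbf 1_Q+y$.

For large $L$, the signs exclude every other cell at $p$. Indeed, any other committee contains an unapproved candidate, or contains one of $a,b,c$ while omitting a member of $Q$. So the three functionals never have the same strict sign near $p$.

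The coordinate of $\{a\}$ affects $h_{ab}$ but not $h_{bc}$, and the coordinate of $\{c\}$ does the reverse. Therefore, near $p$, the equations $h_{ab}=h_{bc}=0$ imply $h_{ca}=0$. Apply this to $p$ and to $p+\varepsilon(e_A+v_A)$, where $v_A\in\operatorname{span}(e_a,e_c)$ is chosen so that $e_A+v_A$ is in the common kernel of $h_{ab}$ and $h_{bc}$. These vectors span that kernel, so the three functionals are dependent. Evaluating at singletons shows that a positive combination of them is zero.

*Singleton weights.* Fix $a$ and $b$. For $R+c$ disjoint from $\{a,b\}$, put $\kappa_a=h^R_{ac}(\{a,b\})/h^R_{ac}(a)>0$. This ratio does not change if we replace $c$ by a candidate outside $R+a+b+c$, or exchange $c$ with a member of $R$. Indeed, the third functional of the relevant triangle vanishes on both ballots. So $\kappa_a$ is independent of $R$ and $c$. Define $\kappa_b$ symmetrically.

Evaluating the triangle on $a,b,c$ at $\{a\}$, $\{b\}$ and $\{a,b\}$ gives
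$$\rho_{ab}:=-h^R_{ab}(a)/h^R_{ab}(b)=\kappa_b/\kappa_a.$$
So $\rho_{ab}$ is independent of $R$. The same triangle gives $\rho_{ab}\rho_{bc}\rho_{ca}=1$. Hence $\rho_{ab}=w_a/w_b$ for some positive numbers $(w_c)_{c\in C}$. Rescale so that $h^R_{ab}(a)=w_a$. The functionals of every triangle then sum to zero.

*Other weights.* Let $a\in A$, $b\notin A$ and $U=R+a+b$. By the triangle identities, $h^R_{ab}(A)$ does not change if we replace $a$ by a member of $A\setminus U$, or exchange $a$ with a member of $A\cap R$. The same holds for $b$ and the complement of $A$. These moves connect all triples $(R,a,b)$ with the same $j=|A\cap U|$. Call the common value $w_A(j)$, and set $w_A(j)=0$ if no such triple exists. Lemma 2 now applies. ∎

**Lemma 10.** *Let $s,t,k,m$ be as in Theorem 2. Suppose that a rule satisfies EJR and refines a ballot-weighted score with $\min_cw_c=1$. Then there is a set $Z$ with $|Z|\le st$ such that*
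$$1-1/t\ \le\ j\,w_A(j)\ \le\ (1-1/t)^{-1}$$
*whenever $A\cap Z=\emptyset$ and $1\le j\le|A|\le s$.*

*Proof.* Let $w_{c_0}=1$. The *demand* of a ballot $A$ with mass $y>0$ is the number $u\in\{0,\dots,|A|\}$ that maximizes $y\sum_{j\le u}w_A(j)-u$. We use only rational masses for which it is unique, which excludes finitely many. A singleton of mass $1+\delta$ has demand $1$, and $\{c_0\}$ with mass $1-\delta$ has demand $0$. If a profile consists of disjoint ballots whose demands sum to $k$, every winner gives each ballot exactly its demand.

Suppose that $|A|\le s$ and that $A$ has demand $j-1<|A|$ at mass $y$. Add $k-j+1$ singletons outside $A$, each of mass $1+\delta$. By EJR, $y<jn/k$. Letting $\delta\to0$ gives
$$y\le j+\frac j{k-j}. \tag{6}$$

Call $A$ *heavy* if $|A|\le s$, $c_0\notin A$, and at some mass $y$ its demand exceeds $y+1/t$. Suppose that there are $t$ disjoint heavy ballots. Their total demand $D$ satisfies $1\le D\le k$, and their total mass is less than $D-1$. Add $\{c_0\}$ with mass $1-\delta$ and $k-D$ further singletons of mass $1+\delta$. There are enough candidates, as $m\ge2k$. For small $\delta$ we have $1-\delta\ge n/k$. Yet $c_0$ is not elected, which violates EJR.

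Let $Z$ consist of $c_0$ and the union of a maximal family of disjoint heavy ballots. Then $|Z|\le st$, and no ballot that avoids $Z$ is heavy. Fix such a ballot $A$ with $|A|\le s$, and let $0\le j\le|A|$. The interval
$$\Bigl(j+\frac j{k-j},\ j+1-\frac1t\Bigr)$$
is non-empty, since $j/(k-j)\le1/2$ and $1/t\le1/3$. For $y$ in this interval, the demand is at least $j$ by (6), and at most $j$ because $A$ is not heavy.

Hence $y\,w_A(j)>1$ if $j\ge1$, and $y\,w_A(j+1)<1$ if $j<|A|$. Passing to the endpoints gives, for $1\le j\le|A|$,
$$\frac{k-j}{j(k-j+1)}\le w_A(j)\le\frac1{j-1/t}.$$
As $k-j+1\ge t$, the claim follows. ∎

**Remark 1.** Suppose that a weighted PAV rule with $w_1=1$ satisfies EJR for all $m$ and $k$, under any tie-breaking. Lemma 10 with $s=j$ and $t\to\infty$ gives $w_j=1/j$. This is the uniqueness theorem of Aziz et al.

## 6 Variants of the Axiom

We now examine how far the hypotheses of Theorem 1 can be weakened. Each rule below optimizes a score that is linear in the profile, so it is consistent and continuous. First, the Droop quota cannot be replaced by the Hare quota $n/k$.

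**Example 1.** Fix a candidate $z$, and modify PAV by counting each ballot $\{z\}$ twice. This rule is Pareto optimal. It differs from PAV when $z$ has two single-minded supporters and $k$ other candidates have three each.

It satisfies EJR+. Suppose that $c$ witnesses a violation for a winner $W$, and let $U=W+c$. Then $\Delta_c(U)\ge n/k$, and optimality gives $\Delta_w(U)\ge n/k$ for all $w\in U\setminus\{z\}$. The contributions sum to at most $n$, so $z\in U$ and nobody approves $z$. Replacing $z$ by $c$ then improves $W$, a contradiction.

This example also shows that the set $Z$ in Lemma 10 is needed.

Next, Droop-PJR does not suffice. In particular, Theorem 1 does not follow from quota guarantees for party lists.

**Example 2.** Let $m\ge k+2$ and fix $z$. A committee that contains $z$ receives its PAV score. Any other committee $W$ receives the PAV score of $W+z$, minus $q$. At $\mathbf 1_U$, where $|U|=k+1$ and $z\notin U$, some winners contain the unapproved candidate $z$. So this rule does not refine PAV.

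Let $W$ be a winner. If $z\in W$, comparing $W$ with $W-z+c$ gives $\Delta_c(W+c)\le q$ for all $c\notin W$. So $W$ provides Droop-EJR+.

If $z\notin W$, comparing $W$ with $W-w+z$ gives $\Delta_w(W+z)\ge q$ for all $w\in W$. Suppose that more than $\ell q$ voters together approve fewer than $\ell$ members of $W$. The remaining voters number fewer than $(k+1-\ell)q$. Yet they must contribute at least $q$ to each of $k+1-\ell$ members, which is impossible. Thus the rule satisfies Droop-PJR.

If $m=k+2$, the rule even satisfies Droop-EJR. A violation that is not also a violation of Droop-PJR needs a group that commonly approves two losers. One of them is $z$, so $\Delta_z(W+z)>q$. The contributions in $W+z$ would then sum to more than $n$.

Finally, the theorem fails for the two extreme committee sizes.

**Example 3.** Let $m\ge3$, and fix unequal positive numbers $\mu_c$. For $k=m-1$, drop a candidate that minimizes $\mu_c(\Delta_c(C)-q)$. This candidate has $\Delta_c(C)\le q$, so Droop-EJR+ holds.

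For $k=1$, elect a candidate that maximizes $\mu_c(n_c-n/2)$, where $n_c$ is the number of approvals of $c$. If a majority approves $c$ but not $w$, then $c$ has a positive score and $w$ a negative one. So Droop-EJR+ holds again. Neither rule refines PAV.

## 7 Related Work

Lackner and Skowron (2021) characterize PAV among rules that rank all committees. They use anonymity, neutrality, consistency, continuity and agreement with the D'Hondt method on party lists. They also show that lower quota confines the weights of a neutral scoring rule to a band around those of PAV. Lemma 10 is a non-neutral counterpart of that bound, and its party-list constructions follow the pattern of Aziz et al. (2017).

Dong and Lederer (2024) work, as we do, with sets of winners. They characterize weighted PAV rules by anonymity, neutrality, consistency, continuity and independence of losers, and isolate PAV by a party-list axiom. Theorem 1 assumes more proportionality than they do, and dispenses with neutrality, continuity and independence of losers.

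The use of cones and separating hyperplanes is due to Young (1975). Starting from committees that differ by one swap, and studying linear dependencies among the separating functionals, are ideas used by Dong and Lederer. In their proof, neutrality and independence of losers determine the form of these functionals. In Section 4 this work is done by the representation axiom. For a single seat, Brandl and Peters (2022) give several consistency-based characterizations of approval voting.

Without consistency, EJR can be achieved in polynomial time (Aziz et al., 2018). So can Droop-EJR+ (Casey and Elkind, 2025) and the core (Becker et al., 2026). A recent preprint, *Consistent and Proportional Approval-Based Multiwinner Rules* (arXiv:2612.37812), also combines consistency with proportionality. We have not had access to its results and cannot compare them with ours.

## 8 Conclusions

| Axiom | Must an anonymous consistent rule refine PAV when $4\le k\le m-2$? |
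|---|---|
| Droop-EJR+ | Yes (Theorem 1) |
| Droop-EJR | No for $m=k+2$ (Example 2); left open for $m\ge k+3$ |
| Droop-PJR | No (Example 2) |
| EJR, EJR+ | No (Example 1); approximately, under the hypotheses of Theorem 2 |

For $4\le k\le m-2$, Droop-EJR+ leaves an anonymous consistent rule no freedom beyond breaking ties among PAV winners. Three questions remain. Does Theorem 1 hold for $k\in\{2,3\}$? Does Droop-EJR suffice when $m\ge k+3$? Can continuity and Pareto optimality be removed from Theorem 2?
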